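# Tuning the Preconditioner Can Change the Eigenvalue Found by Inexact Inverse Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tuned preconditioner of Freitag & Spence is designed to make the MINRES solves in inexact inverse iteration cheaper. In this paper we ask whether it can also change the eigenvalue that is found, and we show that it can. We work in exact arithmetic, with a real symmetric positive definite matrix $A$ of order $n$ and a fixed shift $0\le\sigma<\lambda_1$.

For $\sigma=0$ and matrices with an isolated eigenvalue below a limiting band, we give a preconditioner with which the standard method finds $\lambda_1$ almost surely. With the same preconditioner, and any small enough tolerance constant, the tuned method converges to $\lambda_2$ with probability tending to one as $n\to\infty$.

For a fixed number $k$ of inner iterations and preconditioners with $P\prec A-\sigma I\prec\kappa P$, there is a threshold at $\kappa=2$. If $\kappa<2$, every $k$ beyond a bound independent of $n$ gives convergence to $\lambda_1$ from almost every starting vector. If $\kappa>2$ and $A$ has simple eigenvalues, every $k$ between a bound independent of $n$ and $n-1$ fails on open sets of preconditioners and starting vectors. With the usual stopping test and a small tolerance constant, failure occurs for every $\kappa>1$, provided the eigenvalues are simple and $\lambda_3-\sigma<2(\lambda_1-\sigma)$.

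**Key words.** Inexact inverse iteration, tuned preconditioner, MINRES, global convergence.

**AMS subject classifications.** Primary 65F15, Secondary 65F08, 65F10.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, and suppose that we want its smallest eigenvalue $\lambda_1$. Inverse iteration with a shift $0\le\sigma<\lambda_1$ repeatedly solves

$$By=x,\qquad B=A-\sigma I. \tag{1}$$

With exact solves it finds $\lambda_1$ from almost every starting vector. For large problems (1) is solved approximately, typically by MINRES with a preconditioner $P=LL^T$ and a tolerance proportional to the eigenvalue residual. The local convergence of this inner-outer method is well understood [2, 6].

With a fixed $P$, the inner solves become more expensive as the tolerance decreases. Freitag & Spence [5] removed this growth by a rank-one change to $L$, which replaces $P$ by the *tuned* preconditioner

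$$\mathbb P=P+\frac{Exx^TE}{x^TEx},\qquad E=A-P. \tag{2}$$

Here $x$ is the current iterate, and $\mathbb Px=Ax$. The effect of tuning on the inner solver has since been studied in detail, for example by Xue & Elman [12] and by Freitag, Kürschner & Pestana [4].

Both preconditioners meet the same tolerance, so the same local theory applies to both. That theory does not cover a random starting vector, such as the one used in Example 3.1 of [5]. We therefore ask whether the standard and the tuned method find the same eigenvalue.

Existing global results leave this open. Sufficiently accurate solves drive the Rayleigh quotient down to some eigenvalue (Knyazev & Neymeyr [9]). Convergence to $\lambda_1$ is guaranteed by a condition on the starting vector (Alimisis et al. [1]), or by an inner accuracy that increases with the dimension (Jin et al. [8]). In optimisation, stable manifold arguments show that many methods avoid saddle points almost surely [10, 11]. These arguments need a differentiable iteration map, whereas the tuned Krylov space degenerates at every eigenvector.

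We shall show that the two methods can have different limits, even with probability close to one. The reason is that tuning forces the effective residual polynomial to have a root at $1$. With this extra root the polynomial can exceed one at an eigenvalue that MINRES has not yet detected. The inner solve then removes the wanted eigenvector from the iterate while still meeting its tolerance. We also determine how good the preconditioner must be to exclude this when the number of inner iterations is fixed.

In Section 2 we state the algorithm and show that the standard method finds $\lambda_1$ almost surely for generic data and small tolerances. Section 3 gives the examples in which tuning changes the limit. In Section 4 we prove almost sure convergence of the tuned method with a fixed inner count and a good preconditioner, and obtain the threshold $\kappa=2$. Section 5 shows that the stopping test can destroy this guarantee. Section 6 summarises the results.

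The eigenpairs of $A$ are $(\lambda_j,x_j)$, with $\lambda_1\le\dots\le\lambda_n$ and orthonormal $x_j$, and we put $\mu_j=\lambda_j-\sigma$. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_*^2=v^TB^{-1}v$, and $\prec$, $\preceq$ for the Loewner order. Arithmetic is exact throughout.

## 2 Inexact inverse iteration and its limits

For $x\ne0$ let $\rho=\rho(x)=x^TAx/x^Tx$ and $r=r(x)=(A-\rho I)x$.

**Algorithm 2.1** (Inexact inverse iteration). *Take a unit vector $x^{(0)}$. For $i=0,1,2,\dots$*

*(1) Apply MINRES to $By=x^{(i)}$, starting from zero. Precondition with $P$ (standard method) or with the matrix (2) for $x=x^{(i)}$ (tuned method).*

*(2) Stop MINRES by one of the following rules.*

- *Rule (T): stop at the first step $k\ge1$ with $\|x^{(i)}-By\|\le\min\{\tau_0,\,C\|r(x^{(i)})\|\}$, where $\tau_0,C>0$ are given.*
- *Rule (F$_k$): stop after $k$ steps, or earlier if the solution is exact.*

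*(3) Set $x^{(i+1)}=y/\|y\|$.*

Rule (T) uses the tolerance of [5]. There it is enforced through a bound on the preconditioned residual, which would change only constants in our proofs.

We call a method *reliable* if $\rho(x^{(i)})\to\lambda_1$ for almost every $x^{(0)}$. We say that it *has a trap* if $\rho(x^{(i)})\to\lambda_2>\lambda_1$ for all $x^{(0)}$ in a nonempty open subset of the sphere.

For the tuned method we use preconditioners from the open sets

$$\mathcal P_\kappa=\{P=P^T:\ P\prec B\prec\kappa P\},\qquad \kappa>1 .$$

For such $P$ we have $E\succ0$. Hence (2) is defined for all $x\neq0$, and the Cauchy–Schwarz inequality gives $P\preceq\mathbb P\preceq A$. In particular, the tuned Cholesky factor of [5] always exists.

### 2.1 Convergence to some eigenvector

For an approximate solution $y$ of (1), put $e=x-By$ and $R=-(\rho-\sigma)e$. Since $Bx=(\rho-\sigma)x+r$, the next iterate is a positive multiple of

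$$x^+=(\rho-\sigma)y=x-B^{-1}(r-R). \tag{3}$$

We often use this scaling in place of normalisation.

We shall need the following inequality twice. Let $\lambda\ge\sigma$, $d=(A-\lambda I)v$ and $v^+=v-z$, where $z=B^{-1}(d-D)$ for some vector $D$. Then

$$v^{+T}(A-\lambda I)v^+\le v^T(A-\lambda I)v+\|D\|_*^2-\|d\|_*^2 . \tag{4}$$

This follows from $A-\lambda I\preceq B$ and $z^TBz-2d^Tz=\|D\|_*^2-\|d\|_*^2$.

The next lemma is of a familiar type; see [9] for sharp estimates.

**Lemma 2.1.** *If every step (3) satisfies $\|R\|_*\le\gamma\|r\|_*$ with a fixed $\gamma<1$, then the iterates (3) converge to a nonzero eigenvector of $A$.*

*Proof.* Let $\rho_i$ and $\delta_i$ be the values of $\rho$ and $\|r\|/\|x\|$ at step $i$. We have $\|x^+-x\|=O(\delta_i)\|x\|$. Inequality (4) with $v=x$ and $\lambda=\rho$ shows that $x^+\ne0$ and that $\rho_i-\rho_{i+1}\ge c\delta_i^2$ for some $c>0$. Hence $\delta_i\to0$, and $\rho_i$ decreases to an eigenvalue $\lambda$. Moreover,

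$$\rho_i-\lambda=O\big(\|(A-\lambda I)x\|^2/\|x\|^2\big)=O\big(\delta_i^2+(\rho_i-\lambda)^2\big),$$

so $\rho_i-\lambda=O(\delta_i^2)$. Thus $\rho_i-\lambda$ and $\delta_i$ decay geometrically, and the iterates have a nonzero limit with zero residual. □

### 2.2 The standard preconditioner

Call a map *nonsingular* if the preimage of every null set is null. A rational map is nonsingular if its Jacobian determinant is nonzero at one point, since it is then a local diffeomorphism outside an algebraic null set.

**Theorem 2.1** (Reliability of the standard method). *Let $A$ have simple eigenvalues and let $C<\mu_1^{1/2}\mu_n^{-3/2}$. For almost every positive definite $P$, the standard method with rule (T) is reliable.*

*Proof.* Suppose that every $x_j$ is a cyclic vector of $BP^{-1}$. This holds whenever $B^{1/2}P^{-1}B^{1/2}$ has distinct eigenvalues and no eigenvector orthogonal to any $x_j$. It therefore fails only on a proper algebraic set of matrices $P$.

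The bound on $C$ allows us to apply Lemma 2.1, so the iterates converge to some $\pm x_j$. Near a cyclic vector, the MINRES residuals of steps $k<n$ are bounded away from zero. The tolerance tends to zero, so all late solves are exact. Hence $j>1$ is possible only if some iterate lies in $x_1^\perp$.

Up to scaling, each iterate is obtained by a finite composition of the rational maps $Y_k$ that take a right hand side to its $k$th MINRES iterate. There are countably many such compositions, so it suffices to show that each $Y_k$ is nonsingular.

Let $\mathcal S$ be spanned by the eigenvectors of $BP^{-1}$ for its $k$ largest eigenvalues. Take $x\in\mathcal S$ with all $k$ components nonzero. Its residual polynomial $p$ has those $k$ eigenvalues as its roots. The derivative of $BY_k$ at $x$ is the identity on $\mathcal S$, and it induces $I-p(BP^{-1})$ on $\mathbb R^n/\mathcal S$. It is invertible because $0<p<1$ at the remaining eigenvalues. □

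This proof depends on the growth of the inner count, which is what tuning removes.

### 2.3 MINRES with the tuned preconditioner

Let $P\in\mathcal P_\kappa$ and put

$$G=B\mathbb P^{-1},\qquad \langle u,v\rangle_x=u^T\mathbb P^{-1}v,\qquad \eta=1-\sigma/\lambda_1,\qquad \xi=1-\sigma/\rho .$$

The matrix $G$ is self-adjoint in this inner product. The $k$th MINRES residual is the vector $e=p(G)x$ of least norm $\|\cdot\|_x$ with $\deg p\le k$ and $p(0)=1$.

Since $\eta\mathbb P\preceq B\preceq\kappa\mathbb P$, the spectrum of $G$ lies in $[\eta,\kappa]$, and

$$\eta\|v\|_*^2\le\|v\|_x^2\le\kappa\|v\|_*^2. \tag{5}$$

At most one eigenvalue of $G$ is less than or equal to $1$, because the quadratic forms of $\mathbb P$ and $P$ agree on $(Ex)^\perp$. This is an instance of the interlacing property of [5].

From $\mathbb Px=\rho x+r$ we obtain, as in [5, Lemma 3.1],

$$\mathbb P^{-1}x=\frac{x-\mathbb P^{-1}r}{\rho},\qquad (G-\xi I)x=\frac{(I-G)r}{\rho}. \tag{6}$$

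**Lemma 2.2** (The forced root). *After $k$ tuned MINRES steps, $R=R_k$ is the shortest vector, in the norm $\|\cdot\|_x$, of the form*

$$\pi(G)r+\alpha Gx,\qquad \alpha\in\mathbb R,\quad \deg\pi\le k,\quad \pi(0)=1,\quad\pi(1)=0 .$$

*Proof.* The admissible residual polynomials are exactly $p(t)=\alpha't+(1-t/\xi)g(t)$, with $\alpha'\in\mathbb R$, $\deg g\le k-1$ and $g(0)=1$. By (6), $-(\rho-\sigma)(I-G/\xi)x=(I-G)r$. Now take $\pi(t)=(1-t)g(t)$. □

## 3 Convergence of the tuned method to the wrong eigenvalue

In this section $\lambda_1<\lambda_2$. Our basic example is

$$P^{-1}=aB^{-1}+\frac{b-a}{\mu_1}\,x_1x_1^T,\qquad 1<a<b. \tag{7}$$

The matrix $P^{-1}B$ has the eigenvalue $b$ on $x_1$ and the eigenvalue $a$ on $x_1^\perp$.

This is a very good standard preconditioner. The second MINRES iterate is exact. The first is a positive multiple of $P^{-1}x$, which favours $x_1$ even more than the exact solution does. Therefore, under any stopping rule, the standard method satisfies

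$$\tan\angle(x^{(i+1)},x_1)\le\frac{\mu_1}{\mu_2}\tan\angle(x^{(i)},x_1). \tag{8}$$

It finds $\lambda_1$ from every $x^{(0)}\notin x_1^\perp$.

### 3.1 Random starting vectors

**Theorem 3.1** (Failure with probability tending to one). *Let $\sigma=0$. Consider positive definite matrices $A$ of order $n\to\infty$ with bounded norms, and suppose that $\lambda_1\to\ell_1>0$ and $\lambda_2\to\ell_2>\ell_1$. Suppose also that their empirical eigenvalue distributions converge weakly to a measure $\nu$ whose support contains $\ell_2$ and at least one other point. Let $P$ be given by (7), where*

$$(b-1)\Big(\frac ba-1\Big)=\Gamma:=\frac{\ell_2}{\ell_2-\ell_1}, \tag{9}$$

*and let $x^{(0)}$ be uniformly distributed on the unit sphere. There is a $C_*>0$ such that the following hold under rule (T), for each fixed $C<C_*$ and $\tau_0>0$.*

*(a) The standard method converges to $\lambda_1$ with probability one.*

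*(b) With probability tending to one, the tuned method converges to $\lambda_2$ and uses exactly two inner iterations at every outer step.*

*Proof.* Part (a) follows from (8). For (b), let $\Lambda$ bound the norms of the matrices and let $n$ be large. All constants below are independent of $n$.

Write $x=w+cx_1$ with $w\perp x_1$, and set

$$\rho_w=\rho(w),\qquad r_w=r(w),\qquad \theta=|c|/\|r_w\| .$$

We first analyse one outer step with $r_w\ne0$ and $\theta$ small. Scale so that $\|w\|=1$. Then $|c|\le\Lambda\theta$ and $\rho=\rho_w+O(c^2)$. Since $\|r(v)\|=\min_t\|(A-tI)v\|$, we also have

$$\|r_w\|\le\|r\|\le(1+\Lambda\theta)\|r_w\|. \tag{10}$$

*The tuned spectrum.* Let $\mathcal S=\operatorname{span}\{x_1,w\}$. As $Ex\in A\mathcal S$, the matrix $\mathbb P^{-1}A$ equals $aI$ on the $A$-orthogonal complement of $\mathcal S$. On $\mathcal S$ it has the eigenvalue $1$, with eigenvector $x$, and one further eigenvalue $b'$. Taking the trace of $A^{-1}\mathbb P$ on $\mathcal S$ gives

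$$1+\frac1{b'}=\frac1a+\frac1b+\frac{x^TEA^{-1}Ex}{x^TEx}=1+\frac1b+O(c^2),$$

so $b'=b+O(c^2)$. The components of $A^{-1}x$ in the three eigenspaces are

$$h_1=\frac x\rho,\qquad h_a=A^{-1}w-\frac w{\rho_w},\qquad h_{b'}=\frac w{\rho_w}+\frac{cx_1}{\lambda_1}-\frac x\rho .$$

A residual polynomial $p$ gives

$$y=\sum_t(1-p(t))h_t,\qquad \|e\|_x^2=\sum_t m_t\,p(t)^2,\qquad m_t=t\,h_t^TAh_t, \tag{11}$$

where $t$ runs over $\{1,a,b'\}$. Here $m_1\asymp1$, $m_a\asymp\|r_w\|^2$ and $m_{b'}=O(c^2)$.

*The stopping index.* A linear $p$ with $p(0)=1$ cannot be small at both $1$ and $a$. By (10), the first residual is therefore at least $C_*\|r\|$ for some $C_*>0$, and step one is rejected.

The polynomial $(1-t)(1-t/a)$ shows that the second residual is $O(|c|)=O(\theta\|r\|)$. Hence step two is accepted once $\theta$ is below a constant that depends on $C$ and $\tau_0$.

*The new iterate.* If $c=0$, the second step is exact. Otherwise, let $l_t$ be the values at zero of the Lagrange basis polynomials for the nodes $1,a,b'$. For quadratic $p$, the constraint $p(0)=1$ reads $\sum_t l_tp(t)=1$. The minimiser in (11) is therefore

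$$p(t)=\frac{l_t/m_t}{\sum_{t'} l_{t'}^2/m_{t'}} .$$

Since $1/l_{b'}=(1-b')(1-b'/a)$, it follows that $p(1)$ and $p(a)$ are $O(\theta^2)$ and that $p(b')=\Gamma+O(\theta^2)$. Substituting in (11) gives

$$y=\phi(A)w+\Big(\frac\Gamma{\rho_w}+\frac{1-\Gamma}{\lambda_1}+O(\theta^2)\Big)c\,x_1,\qquad \phi(t)=\frac{1+O(\theta^2)}t+O(\theta^2), \tag{12}$$

where the error terms are scalars independent of $t$.

For small $\theta$, the function $\phi$ is decreasing and at least $1/(2\Lambda)$ on $[\lambda_2,\Lambda]$. Consequently $\rho_w$ does not increase, and $\|r(\phi(A)w)\|\ge\|r_w\|/(2\Lambda)$.

By (9), the quantity $\Gamma/\rho_w+(1-\Gamma)/\lambda_1$ vanishes at $(\lambda_1,\rho_w)=(\ell_1,\ell_2)$. So there are constants $K\ge1$ and $\delta,\theta_0>0$ such that, for large $n$ and $\theta\le\theta_0$,

$$\theta^+\le K\theta\quad\text{always},\qquad \theta^+\le\theta/2\quad\text{if }\rho_w\le\ell_2+\delta. \tag{13}$$

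*The outer iteration.* It follows that the region $\mathcal T=\{\theta\le\theta_0,\ \rho_w\le\ell_2+\delta\}$ is invariant. Along an orbit in $\mathcal T$ we have $c/\|w\|\to0$ and $\sum_i\theta_i^2<\infty$. By (12), the $i$th vector $w$ is a multiple of $\psi_i(A)A^{-i}w$, where the functions $\psi_i$ are uniformly bounded above and below by positive constants. Hence $\rho\to\lambda_2$, provided $x_2^Tw\ne0$.

Finally, represent $x^{(0)}$ by a standard Gaussian vector. Almost surely $x_2^Tw\neq0$, and (12) preserves this. By Chebyshev's inequality, the spectral measure of $w/\|w\|$ converges to $\nu$ in probability. Since $\nu$ has positive variance, the initial value of $\theta$ tends to zero in probability.

As $\ell_2$ is the smallest point in the support of $\nu$, we can fix $m$ with

$$\frac{\int t^{1-2m}\,d\nu}{\int t^{-2m}\,d\nu}<\ell_2+\frac\delta2 .$$

By (12) and (13), $x^{(m)}\in\mathcal T$ with probability tending to one. □

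**Example 3.1** (A missed bound state). Let $A$ be the tridiagonal matrix with rows $(-1,4,-1)$, except that its first diagonal entry is $2$. Its smallest eigenvalue tends to $3/2$, with limiting eigenvector $(2^{-j})_{j\ge1}$. By interlacing, the other eigenvalues fill the band $[2,6]$.

Here $\Gamma=4$, and (9) holds for $a=5/2$ and $b=5$. For large $n$ and small $C$, the standard method returns a value near $3/2$ almost surely. The tuned method returns a value near $2$ with probability close to one. Both meet the tolerance at every step, and in both the eigenvalue residual tends to zero.

**Remark 3.1.** Equation (9) also has solutions with $a$ large and $b/a$ arbitrarily close to one. A small condition number of $P^{-1}A$ is therefore no protection unless the scaling of $P$ is controlled as well. The sets $\mathcal P_\kappa$ control both.

### 3.2 General matrices and shifts

We now assume that $n\ge3$ and that $A$ has simple eigenvalues. Near $x_2$ we use the coordinates

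$$x=x_2+\epsilon v,\qquad v=x_3+sx_1+z,\qquad z\in\operatorname{span}\{x_4,\dots,x_n\}, \tag{14}$$

and we put $d=(A-\lambda_2I)v$. By (3), $x^+=x_2+\epsilon F$ with $F=v-B^{-1}(r-R)/\epsilon$. Writing $F_j=x_j^TF$, the coordinates of the rescaled new iterate are

$$\epsilon^+=\frac{\epsilon F_3}{1+\epsilon F_2},\qquad v^+=\frac{F-F_2x_2}{F_3}. \tag{15}$$

**Lemma 3.1** (The limiting step). *Let $P_0\in\mathcal P_\kappa$ have $x_2$ as an eigenvector, and let $G_0=BP_0^{-1}$. Suppose that at $v=v_0$ the Krylov space of $G_0$ and $d$ has dimension at least $k-1$. Then $r/\epsilon$, $R_k/\epsilon$ and $F$ extend smoothly in $(\epsilon,v,P)$ to a neighbourhood of $(0,v_0,P_0)$. For $\epsilon=0$ and $P=P_0$ their values are*

$$d,\qquad R_k^0,\qquad F^0=\mu_2B^{-1}v+B^{-1}R_k^0. \tag{16}$$

*Here $R_k^0$ is the shortest vector, in the $P_0^{-1}$-norm, of the form $\pi(G_0)d$ with $\deg\pi\le k$, $\pi(0)=1$ and $\pi(1)=0$.*

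*Proof.* The claim about $r/\epsilon$ follows from $\rho-\lambda_2=\epsilon^2v^Td/\|x\|^2$. By Lemma 2.2, $R_k/\epsilon$ is the component of $(I-G)r/\epsilon$ orthogonal to the vectors

$$Gx\quad\text{and}\quad G^j(I-G)r/\epsilon,\quad 1\le j\le k-1 .$$

Take $\epsilon=0$ and $P=P_0$. Then $\mathbb P$ agrees with $P_0$ on $x_2^\perp$, and $I-G_0$ is invertible. The first of the vectors above is a nonzero multiple of $x_2$, and the others are independent vectors in $x_2^\perp$. The projection is therefore smooth nearby, and it has the stated value. □

**Theorem 3.2** (A trap with $k$ inner iterations). *Let $A$ have simple eigenvalues and let $2\le k\le n-1$. Suppose that distinct numbers $a_1,\dots,a_{k-1},b\in(1,\kappa)$ satisfy*

$$\pi(b)=\frac{\mu_2}{\mu_2-\mu_1},\qquad\text{where}\quad \pi(t)=(1-t)\prod_{j=1}^{k-1}\Big(1-\frac t{a_j}\Big). \tag{17}$$

*Then there are $P_0\in\mathcal P_\kappa$ and $C_*>0$ with the following property. Under rule (F$_k$), and also under rule (T) with any given $C<C_*$ and $\tau_0>0$, the tuned method has a trap for every $P$ in a neighbourhood of $P_0$.*

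*Proof.* Let $P_0^{-1}=B^{-1/2}SB^{-1/2}$, where $S$ is symmetric, $Sx_1=bx_1$ and $Sx_2=a_1x_2$. On $\operatorname{span}\{x_3,\dots,x_n\}$, choose $S$ with exactly the eigenvalues $a_1,\dots,a_{k-1}$, in such a way that $x_3$ has a nonzero component in each eigenspace. This is possible because $n-2\ge k-1$. Lemma 3.1 then applies at $v_0=x_3$.

Write $d=d'+s(\mu_1-\mu_2)x_1$. For an admissible polynomial $\tilde\pi$, the squared norm of $\tilde\pi(G_0)d$ is that of $\tilde\pi(G_0)d'$ plus a constant multiple of $s^2\tilde\pi(b)^2$. For small $z$, the first term is strictly convex in $\tilde\pi$ and vanishes at $\pi$. The minimiser is therefore $\pi+O(s^2)$, and (16) and (17) give

$$R_k^0=-\mu_2sx_1+O(s^2),\qquad F^0=\frac{\mu_2}{\mu_3}x_3+\mu_2B^{-1}z+O(s^2).$$

Thus the origin is a fixed point of the smooth map $(\epsilon,s,z)\mapsto(\epsilon^+,s^+,z^+)$ defined by (15). The Jacobian there is block triangular, with eigenvalues

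$$\mu_2/\mu_3,\qquad 0,\qquad \mu_3/\mu_j\quad(4\le j\le n).$$

All of these lie in $[0,1)$. In a suitable norm, every sufficiently small closed ball about the origin is mapped into its interior. On such a ball, $\epsilon^+/\epsilon$ stays in a compact subset of $(0,1)$. Both properties persist for $P$ near $P_0$. The interior points with $\epsilon\ne0$ therefore give a trap under rule (F$_k$).

Now consider rule (T). For small $\epsilon$, the test at step $j$ is $\|R_j\|\le(\rho-\sigma)C\|r\|$. At the origin $R_k^0=0$. On the other hand $R_j^0\ne0$ for $j<k$, because a nonzero polynomial of degree less than $k$ cannot vanish at all of $1,a_1,\dots,a_{k-1}$. So if $C$ is below some $C_*>0$, and the ball and the neighbourhood of $P_0$ are small enough, rule (T) always stops at step $k$. □

For $k=2$ the matrix $P_0$ is exactly (7), and (17) has a solution $b>a$ for every $a>1$. Together with (8), this gives the following.

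**Corollary 3.1.** *Let $A$ have order $n\ge3$ and simple eigenvalues, and let $0\le\sigma<\lambda_1$. There is a preconditioner such that, under rule (T) with any sufficiently small $C$, the standard method is reliable and the tuned method has a trap.*

## 4 A fixed number of inner iterations

In this section we study the tuned method under rule (F$_k$), with $k\ge2$ and $P\in\mathcal P_\kappa$. Multiple eigenvalues are allowed. We write $R=R_k$, denote the map (3) by $\Psi$, and put

$$\gamma=\sqrt{\frac\kappa\eta}\,\Big(\frac\kappa\eta-1\Big)(\kappa-1)^{k-1}. \tag{18}$$

### 4.1 A perturbation result for the inner solver

The examples above show that a small residual does not ensure reliability. We also need to control how the residual changes with $x$.

Gratton et al. [7] computed the derivative of the conjugate gradient iterates with respect to the right hand side, and formula (23) below is an analogue of theirs. In our setting the preconditioner also depends on the right hand side, and the estimate must remain uniform as the Krylov space degenerates.

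**Lemma 4.1.** *The function $R$ is continuous on $\mathbb R^n\setminus\{0\}$, and $\|R\|_*\le\gamma\|r\|_*$. Moreover, if $Ax_*=\lambda x_*$ with $x_*\neq0$, and $\varepsilon>0$, then there is a ball about $x_*$ in which*

$$\|R(x')-R(x)\|_*\le\gamma\|(A-\lambda I)(x'-x)\|_*+\varepsilon\|x'-x\|. \tag{19}$$

*Proof.* Let $\xi_1$ be the smallest eigenvalue of $G$. Lemma 2.2 with $\pi(t)=(1-t/\xi_1)(1-t)^{k-1}$, together with (5), gives $\|R\|_*\le\gamma\|r\|_*$.

Call $x$ *regular* if $x,Gx,\dots,G^kx$ are independent. The other points form an algebraic set, on which $e=0$. At regular points, $e$ and its polynomial $p$ are smooth rational functions of $x$. Since $\|e\|_x$ is an infimum of continuous functions, it is upper semicontinuous. Hence $e$ is also continuous at the points that are not regular.

Now let $x$ be regular and close to $x_*$. The constants below may depend on $A$, $P$, $\sigma$, $k$ and $x_*$, but not on $x$. For a polynomial $f$, let $|f|$ be the largest modulus of its coefficients.

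*Step 1: estimates for polynomials.* The roots of $p$ are the zeros of an orthogonal polynomial for a positive measure on the spectrum of $G$. They lie in $[\eta,\kappa]$, and by interlacing all but the smallest lie in $[1,\kappa]$. In particular $|p|=O(1)$.

We claim that there is a number $\hat\xi\in[\eta,\kappa]$ such that

$$|f(\hat\xi)|=O(\|f(G)x\|_x),\qquad |f|\,\|e\|_x=O(\|f(G)x\|_x)\qquad\text{whenever }\deg f\le k. \tag{20}$$

For the first bound, the $(k+1)$-point Gauss rule for the spectral measure of $x$ integrates $f^2$ exactly. Take $\hat\xi$ to be its node of largest weight.

For the second, write $f=f_0\prod_j(t-t_j)$ with complex $t_j$, and let $t_j'$ be the point of $[\eta,\kappa]$ nearest to $t_j$. On this interval, $(1+|t_j|)\,|t-t_j'|=O(|t-t_j|)$. Hence $\tilde p=\prod_j(1-t/t_j')$ satisfies $|f|\,|\tilde p(t)|=O(|f(t)|)$ there. The bound now follows from $\|e\|_x\le\|\tilde p(G)x\|_x$.

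By (6) and (20), each of $\|e\|$, $|p(\hat\xi)|$ and $|\hat\xi-\xi|$ is $O(\|r\|)$.

*Step 2: differentiation of a fixed polynomial.* A dot denotes the derivative in the direction of a unit vector $v$. Let $q=(G-\xi I)x$. Since $\dot\rho=O(\|r\|)$, equation (6) gives

$$q=O(\|r\|),\qquad \dot q=\rho^{-1}(I-G)(A-\rho I)v+O(\|r\|).$$

In terms of divided differences, $f(G)x=f(\xi)x+f[\xi,G]q$. Differentiate this with $f$ fixed, and then replace $\xi$ by $\hat\xi$. This gives

$$\big(f(G)x\big)^{\displaystyle\cdot}=f(\hat\xi)v+f[\hat\xi,G]\dot q+O(|f|\,\|r\|). \tag{21}$$

The vector $(I-G)f(G)x$ is a multiple of $x$ up to $O(|f|\,\|r\|)$. Also, (6) gives $\langle x,(A-\rho I)v\rangle_x=r^Tv/\rho+O(\|r\|)$. Therefore

$$\langle f(G)x,\dot q\rangle_x=O(|f|\,\|r\|). \tag{22}$$

*Step 3: differentiation of the residual.* Let $\mathcal W=\operatorname{span}\{Gx,\dots,G^kx\}$, let $\Pi$ be the $\langle\cdot,\cdot\rangle_x$-orthogonal projector onto $\mathcal W$, and put $u=p[\hat\xi,G]\dot q$. Since $\dot p(G)x\in\mathcal W$, equation (21) gives

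$$(I-\Pi)\dot e=(I-\Pi)u+O(\|r\|).$$

Next let $g(G)x\in\mathcal W$ have norm one, where $g(0)=0$ and $\deg g\le k$. By (20), $g(\hat\xi)$ and $|g|\,\|e\|$ are bounded. The relation $\langle e,g(G)x\rangle_x=0$ holds identically in $x$. Differentiating it and using (21), we find

$$\langle\dot e,g(G)x\rangle_x=-\langle p(G)g[\hat\xi,G]x,\dot q\rangle_x+O(\|r\|).$$

Now use the polynomial identity

$$p\cdot g[\hat\xi,\cdot]-g\cdot p[\hat\xi,\cdot]=p(\hat\xi)\,g[\hat\xi,\cdot]-g(\hat\xi)\,p[\hat\xi,\cdot].$$

Its right hand side has bounded coefficients, since $|p(\hat\xi)|\,|g|=O(\|e\|\,|g|)=O(1)$. By (22),

$$\langle\dot e,g(G)x\rangle_x=-\langle u,g(G)x\rangle_x+O(\|r\|).$$

Combining the two components of $\dot e$ gives

$$\dot e=(I-2\Pi)u+O(\|r\|). \tag{23}$$

The projector $\Pi$ need not have a limit at $x_*$, but $I-2\Pi$ is always an isometry.

*Step 4: the limit $x\to x_*$.* Any sequence of regular points tending to $x_*$ has a subsequence along which $p$ converges, say to $p_*$. The limit vanishes at $\xi_*=1-\sigma/\lambda\le1$. Its other $k-1$ roots lie in $[1,\kappa]$. (If $\xi_*=1$, then $\eta=1$ and all the roots lie there.) Hence

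$$\pi(t)=\frac{(1-t)\,p_*(t)}{1-t/\xi_*}$$

is a product of $k$ factors $1-t/t_j$ with $t_j\in[1,\kappa]$. It follows that $|\pi|\le(\kappa-1)^k$ on $[1,\kappa]$.

Along the subsequence, $-(\rho-\sigma)u\to\pi(G_*)(A-\lambda I)v$ uniformly in $v$, where $G_*$ is the value of $G$ at $x_*$. By (6), $x_*$ is the eigenvector of $G_*$ for its only eigenvalue not exceeding $1$, and $\langle x_*,(A-\lambda I)v\rangle_{x_*}=0$. So (5) and (23) yield

$$\|\dot R\|_*\le\sqrt{\kappa/\eta}\,(\kappa-1)^k\,\|(A-\lambda I)v\|_*+o(1),$$

uniformly in $v$, as $x\to x_*$ through regular points. The constant here is at most $\gamma$.

On the segment from $x$ to $x'$, either no point is regular, in which case $R=0$ throughout, or all but finitely many points are regular. Since $R$ is continuous, integration along the segment gives (19). □

### 4.2 Almost sure convergence

**Theorem 4.1** (Reliability of the tuned method). *Let $0\le\sigma<\lambda_1$, $P\in\mathcal P_\kappa$ and $k\ge2$. If the number $\gamma$ in (18) is less than one, then the tuned method with rule (F$_k$) is reliable.*

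*Proof.* We follow the plan of [10], with a direct cone argument in place of the stable manifold theorem.

If no point is regular, all solves are exact and the claim is clear. Otherwise the regular points form an open set of full measure. We may also assume that $\lambda_n>\lambda_1$. By Lemmas 2.1 and 4.1, every orbit of $\Psi$ converges to a nonzero eigenvector.

Let $x_*$ be an eigenvector with eigenvalue $\lambda>\lambda_1$. For $x,x'$ in a small ball $U$ about $x_*$, put

$$v=x'-x,\qquad v^+=\Psi(x')-\Psi(x),\qquad d=(A-\lambda I)v .$$

The derivative of $r$ at $x_*$ is $A-\lambda I$. Hence (3) and (19) give

$$v^+=v-B^{-1}(d-D),\qquad \|D\|_*\le\gamma\|d\|_*+\varepsilon\|v\|, \tag{24}$$

where $\varepsilon$ can be made arbitrarily small by shrinking $U$.

When $v^T(A-\lambda I)v\le0$, define $N(v)=(-v^T(A-\lambda I)v)^{1/2}$. There is a constant $K_1$ with $N(v)\le K_1\|d\|_*$. Consider the cone

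$$\mathcal C=\{v:\ N(v)\ge\delta\|v\|\},$$

and put $\gamma'=(1+\gamma)/2$. If $\varepsilon K_1/\delta\le\gamma'-\gamma$, then $\|D\|_*\le\gamma'\|d\|_*$ for $v\in\mathcal C$. In that case (4) gives $N(v^+)^2\ge N(v)^2+(1-\gamma'^2)\|d\|_*^2$. Therefore

$$N(v^+)\ge N(v)+c_1\|d\|_*,\qquad \|v^+\|\le\|v\|+K_2\|d\|_* ,$$

with positive constants $c_1,K_2$ that do not depend on $\delta$ or $\varepsilon$.

Choose first $\delta\le\min\{c_1/K_2,\sqrt{\lambda-\lambda_1}\}$, then $\varepsilon$, and then $U$. With these choices $x_1\in\mathcal C$, and $v\in\mathcal C$ implies

$$v^+\in\mathcal C,\qquad N(v^+)\ge(1+c_1/K_1)N(v). \tag{25}$$

So two orbits that start a nonzero multiple of $x_1$ apart cannot both remain in $U$. The Borel set $T_U$ of points whose orbits remain in $U$ thus meets each line parallel to $x_1$ at most once. By Fubini's theorem, $T_U$ is null.

Next we show that $\Psi$ is nonsingular. Apply the argument above with $\lambda=\lambda_n$, so that $N$ is defined everywhere and $\|d\|_*=O(N(v))$.

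- If $v\in\mathcal C$, then (25) bounds $\|v^+\|$ below by a constant multiple of $\|v\|$.
- If $v\notin\mathcal C$, then (24) gives $\|v^+-v\|=O(\delta+\varepsilon)\|v\|$, which is at most $\|v\|/2$ for small $\delta$ and $\varepsilon$.

The Jacobian of $\Psi$ is therefore invertible at the regular points of this ball. As $\Psi$ is rational on the regular set, it is nonsingular.

Finally, cover the eigenvectors with eigenvalues above $\lambda_1$ by countably many of the balls $U$. Every starting vector with a wrong limit lies in one of the null sets $\Psi^{-m}(T_U)$, $m\ge0$. These starting vectors form a cone, so they are also null on the unit sphere. □

For $\sigma=0$ the hypothesis is $\sqrt\kappa\,(\kappa-1)^k<1$. For instance, any $k\ge2$ will do when $\kappa=1.8$.

### 4.3 The threshold

**Corollary 4.1** (Threshold at $\kappa=2$). *Consider the tuned method with rule (F$_k$) and $0\le\sigma<\lambda_1$.*

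*(a) If $\kappa<2$, there is a $k_0$, depending only on $\kappa$ and $\sigma/\lambda_1$, such that the method is reliable for all $k\ge k_0$ and all $P\in\mathcal P_\kappa$.*

*(b) If $\kappa>2$ and $A$ has simple eigenvalues, there is a $k_1$, depending only on $\kappa$ and $\mu_1/\mu_2$, with the following property. For each $k$ with $k_1\le k\le n-1$, the method has a trap for all $P$ in a nonempty open subset of $\mathcal P_\kappa$.*

*Proof.* Part (a) follows from Theorem 4.1, because $\gamma\to0$ as $k\to\infty$.

For (b) we must solve (17). Fix $t_0\in(2,\kappa)$.

- For even $k$, take all the $a_j$ close to $1$. Then $\pi(t_0)$ is close to $(t_0-1)^k$.
- For odd $k$, take $a_{k-1}$ close to $\kappa$ and the others close to $1$. Then $\pi(t_0)$ is close to $(t_0-1)^{k-1}(1-t_0/\kappa)$.

In both cases $\pi(t_0)>\mu_2/(\mu_2-\mu_1)$ for large $k$. Since $\pi(1)=0$, some $b\in(1,t_0)$ satisfies (17), and Theorem 3.2 applies. □

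## 5 The effect of the stopping test

Under rule (T), the inner count depends discontinuously on the iterate. We now show that this dependence alone can create a trap, however close $P$ is to $B$. The proof reduces the iteration to an expanding interval map with two branches, of the kind used in the beta-encoders of Daubechies et al. [3].

**Theorem 5.1** (A trap caused by switching). *Let $A$ have order $n\ge3$ and simple eigenvalues, and suppose that $\mu_3<2\mu_1$. For every $\kappa>1$ there is a $C_*>0$ with the following property. For each $C<C_*$ and $\tau_0>0$, the tuned method with rule (T) has a trap for all $P$ in a nonempty open subset of $\mathcal P_\kappa$. In the trap, every solve takes two or three inner iterations.*

*Proof.* Let $\beta=\mu_3/\mu_1\in(1,2)$. Choose $1<b<a<\kappa$ so close to $1$ that

$$0<\omega:=\beta(b-1)\Big(1-\frac ba\Big)\Big(1-\frac{\mu_1}{\mu_2}\Big)<2-\beta .$$

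Then choose $\zeta_0\in(\frac12,1)$ with $(\beta+\omega-1)\zeta_0<\frac12$. Put

$$h=C\beta(\mu_3-\mu_2),\qquad s_0=\frac h{2(\beta-1)},\qquad s_*=s_0+\frac h\omega .$$

The constants below do not depend on $h$, which is small when $C$ is.

Let $u=x_1+O(h)$ be the unit vector in $\operatorname{span}\{x_1,x_3\}$ orthogonal to $B^{-1/2}(A-\lambda_2I)(x_3+s_*x_1)$. Define $P_0\in\mathcal P_\kappa$ by

$$P_0^{-1}=B^{-1/2}\big(aI+(b-a)uu^T\big)B^{-1/2}.$$

In the coordinates (14), we shall show that the region

$$s=s_0+h\zeta,\qquad |\zeta|\le\zeta_0,\qquad \|z\|\le h,\qquad 0<|\epsilon|\le\epsilon_0 \tag{26}$$

is invariant when $\epsilon_0$ is small and $P$ is near $P_0$.

*The inner residuals.* First take $\epsilon=0$ and $P=P_0$. The matrix $G_0$ has only the eigenvalues $a$ and $b$. The component of $d$ in the eigenspace of $b$ is

$$d_b=B^{1/2}uu^TB^{-1/2}d=(\mu_2-\mu_1)(s_*-s)x_1+O(h^2).$$

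Also $\|d\|=\mu_3-\mu_2+O(h)$.

By Lemma 3.1, $R_1^0=(I-G_0)d$, and this is bounded away from zero. Likewise $R_2^0=(I-\alpha G_0)(I-G_0)d$, where the minimising value is $\alpha=1/a+O(h^2)$ because $d_b=O(h)$. Using $\omega(s_*-s)=h(1-\omega\zeta)$, we obtain

$$R_2^0=-\frac{\mu_2}\beta\,h(1-\omega\zeta)\,x_1+O(h^2). \tag{27}$$

Now fix a small $h$, and take $\epsilon_0$ and $\|P-P_0\|$ small enough. By Lemma 3.1 and compactness, the estimates for $d$, $R_1^0$ and $R_2^0$ remain true on (26) for $r/\epsilon$, $R_1/\epsilon$ and $R_2/\epsilon$.

The polynomial $(1-t)(1-t/a)(1-t/b)$ annihilates $G_0$. So by Lemma 2.2 we may also assume that $\|R_3/\epsilon\|\le h^2$.

*The stopping index.* For small $\epsilon_0$, the test at step $j$ is

$$\|R_j/\epsilon\|\le(\rho-\sigma)C\|r/\epsilon\|=\frac{\mu_2}\beta\,h+O(h^2).$$

Step one always fails this test, and step three always passes it. By (27), if step two passes then $\zeta\ge-O(h)$, and if it fails then $\zeta\le O(h)$.

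*The new iterate.* From (15), (16) and (27),

$$\zeta^+=\begin{cases}(\beta+\omega)\zeta-\frac12+O(h)&\text{after two steps},\\[2pt] \beta\zeta+\frac12+O(h)&\text{after three steps}.\end{cases}$$

In the first case $-O(h)\le\zeta\le\zeta_0$, and in the second $-\zeta_0\le\zeta\le O(h)$. By the choice of $\zeta_0$, both cases give $|\zeta^+|<\zeta_0$ for small $h$.

In both cases we also have

$$z^+=\mu_3B^{-1}z+O(h^2),\qquad \epsilon^+=\big(\mu_2/\mu_3+O(h)\big)\epsilon .$$

Thus (26) is invariant and $\epsilon\to0$. The interior of (26) is the required trap. □

**Remark 5.1.** If $\kappa$ is close enough to $1$, Theorem 4.1 shows that the same tuned preconditioners are reliable under rule (F$_2$) and also under rule (F$_3$). The failure is therefore caused by switching between the two counts. By Theorem 2.1, for small $C$ almost all of these preconditioners are reliable under rule (T) when they are not tuned.

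## 6 Conclusions and further thoughts

We have shown that tuning can change the limit of inexact inverse iteration. For matrices with simple eigenvalues and a small tolerance constant, the standard method finds the smallest eigenvalue almost surely for almost every preconditioner. The tuned method can miss it on open sets of preconditioners and starting vectors. For some large matrices it does so with probability close to one, although every inner solve meets its tolerance.

Reliability can be recovered while keeping the inner count bounded. It is enough to use a preconditioner in $\mathcal P_\kappa$ with $\kappa<2$ and to fix the count according to (18). The constant $2$ cannot be increased, and the fixed count cannot in general be replaced by the residual test. If only a larger $\kappa$ is available, a fixed Chebyshev iteration with $O(\sqrt\kappa)$ steps, suitably scaled, gives a preconditioner in $\mathcal P_{3/2}$.

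Our counterexamples are built from the spectral data of $A$, and we do not claim that a particular incomplete Cholesky dropping rule produces them. We have not treated the borderline case $\kappa=2$ or shifts inside the spectrum. Theorem 4.1 also gives no bound on the number of outer steps needed from a random starting vector.
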